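# THE PRICE OF AN UNKNOWN COVARIATE DISTRIBUTION IN MULTICLASS CLASSIFICATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how much a classifier can lose by not knowing the covariate distribution. The conditional class probabilities belong to a given model, the covariate distribution is arbitrary, and performance is measured by the minimax excess misclassification risk. For every model with finitely many classes, a rate $n^{-\alpha}$, $0<\alpha\le1$, that is attainable with a known covariate distribution yields the rate $n^{-\alpha/(1+\alpha)}$ without it. This is sharp: for each such $\alpha$, we construct a three-class softmax model with bounded logits that has exactly these two rates. In particular, unlabeled data can improve a minimax rate from $n^{-1/2}$ to $n^{-1}$ although no assumption links the covariate distribution to the class probabilities. We then determine when smoothness removes the loss. For at least three classes, the exponent $\alpha$ is preserved in every model with uniformly $\beta$-Hölder logits on a $d$-dimensional set if and only if $2\beta/d\ge\min\{\alpha,1/2\}$. The positive part of this result simulates repeated labels by signed measures whose second moments do not grow under products.

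## 1 INTRODUCTION

A probabilistic classifier models the conditional distribution of the label and leaves the marginal distribution of the covariates unspecified. Independence from this marginal is one of the attractions of ρ-estimation (Baraud et al., 2017; Baraud & Chen, 2024). Anonymous (2026) extends that method to multiclass softmax models and derives classification rates for Transformers when the logits are Hölder and the covariates lie near a manifold. Such results show that certain rates can be attained without the marginal. They leave open whether knowing it would allow a better rate in a given model. Since unlabeled data are informative only about the marginal, this is also a basic question of semi-supervised learning.

Unlabeled data are known to help when the labels are assumed to be compatible with the marginal, for example through clusters or manifolds (Singh et al., 2008; Niyogi, 2013). They can also help when procedures are compared marginal by marginal (Darnstädt et al., 2013; Golovnev et al., 2019; Dughmi & Pour, 2026). For the worst case over all marginals, the usual conclusion is that they do not help. The classical lower bounds for VC classes and Hölder balls use a fixed marginal (Ben-David et al., 2008; Yang, 1999). For noiseless labels, Asilis et al. (2025) prove that knowing the marginal reduces the minimax risk of any class by at most a factor $e$. Working with binary labels, Göpfert et al. (2019) ask whether unlabeled data can improve a minimax rate without any relation between marginal and labeling. Their own improvements, including one from $n^{-1/2}$ to $n^{-1}$, rely on such a relation.

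We show that the answer is positive for three classes with noisy labels, and we find the largest possible improvement. The effect comes from repeated covariates. A sample from a finitely supported marginal may contain several independent labels at one point, and these reveal information that single labels cannot. Smoothness allows neighboring points to stand in for repetitions, which leads to a threshold involving the intrinsic dimension. The ratio $\beta/d=1/4$ and the remainder $n^{-2\beta/d}$ that arise below are familiar from the estimation of quadratic functionals and variances (Bickel & Ritov, 1988; Robins et al., 2008; Cai et al., 2009). Here they govern classification in arbitrary submodels of a Hölder ball.

The paper makes three contributions.

- **A bound for every model.** Any $K$-class procedure that uses the marginal and $n$ observations can be converted into one that uses $2m\ge 2n$ observations and no marginal. The worst-case excess risk grows by at most a factor $e$ and an additive term $n\sqrt{\log K}/(2m)$.
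- **Sharpness with three classes.** For every $\alpha\in(0,1]$, a single three-class model with bounded logits has minimax rate $n^{-\alpha}$ with a known marginal and $n^{-\alpha/(1+\alpha)}$ without it. The faster rate is also attained with $n^2$ additional unlabeled points.
- **An exact smoothness threshold.** For $K\ge3$ and $\alpha\in(0,1]$, the exponent $\alpha$ is preserved in all models with uniformly $\beta$-Hölder logits on $d$-dimensional sets exactly when $2\beta/d\ge\min\{\alpha,1/2\}$.

The results concern sample size, and we make no claim of computational efficiency. The separating models are built for the purpose and need at least three classes.

Section 2 defines the two minimax risks. Section 3 treats arbitrary models, and Section 4 treats smooth ones. All proofs are in the appendix.

**Notation.** We write $[m]=\{1,\dots,m\}$, and $\Delta_K$ for the probability simplex on $[K]$. For a signed measure $T$ on a finite set, $Tu=\sum_\omega T(\omega)u(\omega)$. The squared Hellinger distance is $h^2(P,P')=\frac12\sum_\omega(\sqrt{P(\omega)}-\sqrt{P'(\omega)})^2$, and KL denotes the Kullback–Leibler divergence. The constant $C$ may change from line to line.

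## 2 STATISTICAL SETTING

Let $\mathcal X$ be a Borel subset of $[0,1]^t$ and let $K\ge2$. A model $\mathcal Q$ is any set of measurable conditional distributions $Q:\mathcal X\to\Delta_K$. The observations $(X_i,Y_i)$, $i\in[n]$, are i.i.d., with $X_i\sim\mu$ and $Y_i\mid X_i\sim Q(\cdot\mid X_i)$. The regret of predicting $y$ at $x$ and the excess risk of a classifier $g$ are

$$\ell_Q(y,x)=\max_{y'}Q(y'\mid x)-Q(y\mid x),\qquad \mathcal E_{\mu,Q}(g)=\int\ell_Q(g(x),x)\,d\mu(x).$$

Thus $\mathcal E_{\mu,Q}(g)$ is the misclassification probability of $g$ minus the Bayes risk. We compare

$$R_n(\mathcal Q)=\inf_{\widehat g}\,\sup_{\mu}\,\sup_{Q\in\mathcal Q}\mathbb E\,\mathcal E_{\mu,Q}\big(\widehat g(\mathcal D_n)\big),\qquad R_n^{\rm kn}(\mathcal Q)=\inf_{\mathcal A}\,\sup_{\mu}\,\sup_{Q\in\mathcal Q}\mathbb E\,\mathcal E_{\mu,Q}\big(\mathcal A(\mu,\mathcal D_n)\big),$$

where $\mathcal D_n$ is the sample. Procedures may be randomized, may depend on $\mathcal Q$, and are jointly measurable in their inputs and the prediction point.

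In both risks, $\mu$ ranges over all distributions on $\mathcal X$, and every $\mu$ may be paired with every $Q\in\mathcal Q$. The only difference is that $\mathcal A$ receives $\mu$. Both risks are nonincreasing in $n$, and $R_n^{\rm kn}\le R_n$.

## 3 METHODOLOGY AND THEORETICAL PERFORMANCE

Let $\mathcal A$ use the marginal and $n$ observations, and suppose that $2m\ge2n$ observations are available. To predict at $x$, we give $\mathcal A$ the marginal

$$\nu_x=\frac1{m+1}\Big(\delta_x+\sum_{i=1}^m\delta_{X_i}\Big)\tag{1}$$

and $n$ covariates drawn with replacement from $X_1,\dots,X_m$. For noiseless labels, this is the reduction of Asilis et al. (2025). With noisy labels, a covariate drawn twice requires two independent labels, and only one was observed. We therefore run $\mathcal A$ on every completion of the missing labels and select among the resulting classifiers with the other $m$ observations. Enumerating labelings and then validating follows Hopkins et al. (2022). Here only about $n^2/m$ labels have to be enumerated.

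**Theorem 1.** *For every $K$-class model $\mathcal Q$ and all $1\le n\le m$,*

$$R_{2m}(\mathcal Q)\le e\,R_n^{\rm kn}(\mathcal Q)+\frac{n}{2m}\sqrt{\log K}.$$

*Moreover, the minimax risk with $n$ labeled observations, $n^2$ independent unlabeled covariates, and an unknown marginal is at most $2R_n^{\rm kn}(\mathcal Q)$.*

The second assertion is a birthday argument of the kind used by Dughmi & Pour (2026). Taking $m\asymp n^{1+\alpha}$ in the first gives

$$R_n^{\rm kn}(\mathcal Q)=O(n^{-\alpha})\quad\Longrightarrow\quad R_n(\mathcal Q)=O\big(n^{-\alpha/(1+\alpha)}\big).\tag{2}$$

The conversion also preserves robustness. Suppose that, for every $\mu$ and every $Q$ inside or outside the model, the expected excess risk of $\mathcal A$ is at most

$$r+C\inf_{Q'\in\mathcal Q}\Big(\int h^2\big(Q(\cdot\mid x),Q'(\cdot\mid x)\big)\,d\mu(x)\Big)^{1/2}.\tag{3}$$

Then that of the converted procedure is at most $e$ times (3), plus $n\sqrt{\log K}/(2m)$.

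The next result shows that no method improves on (2) in general.

**Theorem 2.** *For every $\alpha\in(0,1]$, there is a countable three-class model $\mathcal Q$ on $[0,1]$, with all class probabilities at least $1/16$, such that*

$$R_n^{\rm kn}(\mathcal Q)\asymp n^{-\alpha}\qquad\text{and}\qquad R_n(\mathcal Q)\asymp n^{-\alpha/(1+\alpha)}.$$

Since the probabilities are bounded below, this is a softmax model with bounded logits. The lower bound covers every classifier based on the labeled sample alone, including plug-in rules obtained from maximum likelihood or ρ-estimation. By Theorem 1, $n^2$ unlabeled points restore the rate $n^{-\alpha}$. This answers the three-class version of the question of Göpfert et al. (2019).

In the construction, classes 1 and 2 compete with a small margin, and class 3 is never optimal. The probability of class 3 is constant where class 2 wins and fluctuates where class 1 wins. The fluctuations follow the graph of an unknown polynomial over a finite field. Every marginal determines a small partition of the covariate space on which they remain visible. For suitable random marginals, a sample of moderate size reveals nothing about the polynomial, and the fluctuations look like label noise.

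## 4 SMOOTH MODELS ON LOW-DIMENSIONAL SETS

We now impose conditions of the type used by Anonymous (2026), allowing any smoothness $\beta>0$.

**Assumption 1.** *For every $\rho\in(0,1]$, the set $\mathcal X$ can be partitioned into at most $C_0\rho^{-d}$ Borel sets of diameter at most $\rho$.*

This holds for compact $d$-dimensional submanifolds. Let $\mathcal H^\beta(B_0)$ be the set of functions on $[0,1]^t$ whose partial derivatives of order $0,\dots,\lceil\beta\rceil-1$ are bounded by $B_0$, and whose derivatives of order $\lceil\beta\rceil-1$ are Hölder with exponent $\beta-\lceil\beta\rceil+1$ and constant $B_0$.

**Assumption 2.** *Every $Q\in\mathcal Q$ is the restriction to $\mathcal X$ of $\operatorname{softmax}(f_1,\dots,f_K)$ for some $f_1,\dots,f_K\in\mathcal H^\beta(B_0)$.*

The model may be an arbitrary subset of this Hölder class, so its rate may be much faster than that of the full class.

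### 4.1 Simulating repeated labels

Suppose that $q=Q(\cdot\mid x)$, and that labels near $x$ provide unbiased estimates of vectors $q'$ and $q''$ within distance $a$ of $q$. Substituting a neighboring label for a second label at $x$ causes an error of order $a$. The identity

$$q\otimes q=q\otimes q''+q'\otimes q-q'\otimes q''+(q-q')\otimes(q-q'')$$

reduces the error to order $a^2$ while using only one label at $x$. Its third term is negative, so it does not describe a way of sampling labels. We therefore average the predictions of $\mathcal A$ against a product of random signed measures. When each point is drawn with small probability, this averaging does not increase second moments, however many factors the product has.

**Theorem 3.** *Suppose that Assumptions 1 and 2 hold. Fix $\delta,L>0$, and set*

$$\varepsilon_n=\begin{cases}n^{-2\beta/d},& d>4\beta,\\ n^{-L},& d\le4\beta.\end{cases}$$

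*Then, for every $n\ge1$,*

$$R_{\lceil n^{1+\delta}\rceil}(\mathcal Q)\le C\big(R_n^{\rm kn}(\mathcal Q)+\varepsilon_n\big),$$

*where $C$ depends only on $K,t,d,C_0,\beta,B_0,\delta$, and $L$.*

No density or other regularity is required of the marginal. The proof uses Assumption 1 only for $\rho\ge n^{-(1+\delta)/d}$. The bound therefore also holds on neighborhoods of a compact $d$-dimensional manifold whose thickness is at most this value.

### 4.2 Convergence rates

Theorem 3 preserves the exponent $\alpha$ whenever $2\beta/d\ge\min\{\alpha,1/2\}$. For $\alpha\le1$, this is the whole region in which preservation can be guaranteed.

**Theorem 4.** *Let $d$ be a positive integer, $\beta>0$, and $\alpha\in(0,1]$, with $2\beta/d<\min\{\alpha,1/2\}$. There are $\alpha'<\alpha$ and a three-class model $\mathcal Q$ on $[0,1]^d$, satisfying Assumption 2 for some $B_0$, such that*

$$R_n^{\rm kn}(\mathcal Q)\lesssim n^{-\alpha}\qquad\text{and}\qquad R_n(\mathcal Q)\gtrsim n^{-\alpha'}.$$

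**Corollary 5.** *Fix $K\ge3$, a positive integer $d$, $\beta>0$, and $\alpha\in(0,1]$. The following are equivalent.*

1. *Every $K$-class model that satisfies Assumptions 1 and 2 for some $t,C_0,B_0$, and has $R_n^{\rm kn}=O(n^{-\alpha})$, also has $R_n\le n^{-\alpha+o(1)}$.*
2. *$2\beta/d\ge\min\{\alpha,1/2\}$.*

The classical exponent $\beta/(2\beta+d)$ of the full Hölder class is smaller than $2\beta/d$, so it always lies in the region without loss. A loss of exponent requires both $d>4\beta$ and a submodel whose structure permits a rate faster than $n^{-2\beta/d}$. Within that region, we do not determine the largest possible loss for given $\beta$ and $d$.

## A APPENDIX

### A.1 Proofs of the upper bounds

Throughout this subsection, $\mathcal A$ is a procedure that uses the marginal and $n$ observations, and $r$ is its worst-case expected excess risk. Letting $r$ decrease to $R_n^{\rm kn}(\mathcal Q)$ gives the stated bounds. We begin with a standard selection inequality (Catoni, 2007).

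**Lemma 1.** *Let $(g_\sigma)$ be a finite family of classifiers, and let $\Pi,\Pi^\star$ be distributions on its index set. These objects may be random but are independent of a validation sample of size $m$. Suppose that $\mathbb E\,\mathrm{KL}(\Pi^\star\|\Pi)\le b$ for a known $b>0$. Then an index $\widehat\sigma$ can be selected, without knowledge of $\Pi^\star$, so that*

$$\mathbb E\,\mathcal E_{\mu,Q}(g_{\widehat\sigma})\le\mathbb E\,\mathbb E_{\sigma\sim\Pi^\star}\mathcal E_{\mu,Q}(g_\sigma)+\sqrt{b/(2m)}.$$

*Proof.* Condition on the family and on $\Pi,\Pi^\star$. Let $F(\sigma)$ and $\widehat F(\sigma)$ be the true and validation error rates of $g_\sigma$. Draw $\widehat\sigma$ from $\widehat\Pi\propto\Pi e^{-\tau\widehat F}$, where $\tau=\sqrt{8mb}$. Hoeffding's lemma gives $\mathbb E e^{\tau(F(\sigma)-\widehat F(\sigma))}\le e^{\tau^2/(8m)}$. The variational formula for KL and Jensen's inequality then yield

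$$\mathbb E\,\widehat\Pi F\le\mathbb E\big[\widehat\Pi\widehat F+\mathrm{KL}(\widehat\Pi\|\Pi)/\tau\big]+\tau/(8m).$$

Since $\widehat\Pi$ minimizes the bracket, we may replace it there by $\Pi^\star$. Subtract the Bayes risk, take expectations, and use $b/\tau+\tau/(8m)=\sqrt{b/(2m)}$. □

*Proof of Theorem 1.* Consider an ideal experiment. Draw $X_1,\dots,X_{m+1}$ independently from $\mu$, with empirical measure $\nu$. Draw $J_1,\dots,J_n$ independently and uniformly from $[m+1]$, give each $X_{J_s}$ a fresh label, and let $g$ be the output of $\mathcal A$ on $\nu$ and this sample. Given the covariates, the sample is i.i.d. with marginal $\nu$. By exchangeability,

$$\mathbb E\,\ell_Q(g(X_{m+1}),X_{m+1})=\mathbb E\,\mathcal E_{\nu,Q}(g)\le r.\tag{4}$$

The event that no $J_s$ equals $m+1$ has probability $(m/(m+1))^n\ge1/e$. Regret is nonnegative, so its conditional expectation on this event is at most $er$.

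In the actual procedure, draw $J_1,\dots,J_n$ uniformly from $[m]$, and let $U$ be the set of positions $s$ at which $J_s$ repeats an earlier index. For $\sigma\in[K]^U$, attach to $X_{J_s}$ the label $Y_{J_s}$ if $s\notin U$ and the label $\sigma_s$ if $s\in U$. Let $g_\sigma(x)$ be the prediction at $x$ of $\mathcal A$, run on this sample with the marginal $\nu_x$ of (1).

Let $\Pi$ be uniform and $\Pi^\star=\bigotimes_{s\in U}Q(\cdot\mid X_{J_s})$. Drawing $\sigma\sim\Pi^\star$ and $x\sim\mu$ reproduces the conditioned ideal experiment, so the mean excess risk under $\Pi^\star$ is at most $er$. Also,

$$\mathbb E\,\mathrm{KL}(\Pi^\star\|\Pi)\le\mathbb E|U|\log K\le\frac{n^2}{2m}\log K.$$

Lemma 1, applied with the remaining $m$ observations, proves the first assertion. The statement following (3) has the same proof: apply (3) to $\nu$ in (4), and use $\mathbb E\nu=\mu$ and Jensen's inequality.

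For the second assertion, take $m=n+n^2$. The $J_s$ are distinct and different from $m+1$ with probability at least $1-\sum_{s=1}^n s/(m+1)\ge1/2$. By symmetry, conditioning on this event amounts to running $\mathcal A$ on the $n$ labeled observations, with $\nu_x$ formed from all $m$ covariates. By (4), the expected excess risk is at most $2r$. □

The next lemma constructs independent local estimates under an arbitrary marginal. It combines barycentric spanners (Awerbuch & Kleinberg, 2008) with a compression argument (Littlestone & Warmuth, 1986).

**Lemma 2.** *Suppose that Assumptions 1 and 2 hold. Fix an integer $M\ge1$, and let $X_1,\dots,X_m$ be i.i.d. from $\mu$, with $m$ sufficiently large. From $O(m\log^2m)$ further observations, one can construct numbers $a_i\in(0,1]$, depending only on covariates, and, whenever $a_i<1$, vectors $Z_{i,1},\dots,Z_{i,M}\in\mathbb R^K$ with the following properties. Conditionally on all covariates, all the $Z_{i,l}$ are independent, and*

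$$\|Z_{i,l}\|_\infty\le C,\qquad\|\mathbb EZ_{i,l}-Q(\cdot\mid X_i)\|_\infty\le Ca_i.$$

*Moreover,*

$$\mathbb E\sum_{i=1}^m a_i^4\le\begin{cases}Cm^{1-4\beta/d},&d>4\beta,\\ C\log m,&d\le4\beta.\end{cases}\tag{5}$$

*The constants do not depend on $\mu$ or $Q$.*

*Proof.* Let $j_*$ be the largest integer with $2^{j_*}\le m^{1/d}$. For each $j\in[j_*]$, partition $\mathcal X$ into at most $C_02^{jd}$ cells of diameter at most $2^{-j}$. Reserve for this scale a separate auxiliary sample of size $v=\lceil C_1m\log m\rceil$, where $C_1$ is a large constant.

Fix a scale and a cell. Let $\Phi(x)\in\mathbb R^p$ list the monomials of degree less than $\beta$ when $x$ is in the cell, and put $\Phi(x)=0$ otherwise. A set $\Lambda$ of auxiliary observations *represents* $x$ if

$$\Phi(x)=\sum_{z\in\Lambda}c_z\Phi(X_z)\quad\text{with all }|c_z|\le1.$$

Choose $\Lambda_1$ so that its vectors form a basis of maximal volume for the span of all auxiliary vectors. By Cramer's rule, it represents every auxiliary covariate. Remove it and repeat, obtaining disjoint sets $\Lambda_1,\Lambda_2,\dots$. Each has at most $p$ elements, all in the cell, and is empty if the remaining span is zero.

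For $s\in[m]$, let $E_s$ be the set of points represented by each of $\Lambda_1,\dots,\Lambda_{Ms}$. It contains every auxiliary covariate outside these sets. There are at most $(v+1)^{pMs}$ choices for their indices, and at least $v/2$ observations remain for each choice. Hence

$$\mathbb P\Big\{\mu(E_s^c)>\frac{s}{8m}\Big\}\le(v+1)^{pMs}\exp\Big(-\frac{sv}{16m}\Big)\le m^{-2s}$$

when $C_1$ is large enough. Thus $\mu(E_s^c)\le s/(8m)$ for all $s$, except with probability at most $2m^{-2}$.

Let $N_s=\#\{i\le m:X_i\notin E_s\}$ and $N^*=\max_s(N_s-s+1)_+$. Given an auxiliary sample for which the preceding bounds hold, $N_s$ is binomial with mean at most $s/8$. Therefore

$$\mathbb E(N_s-s+1)_+\le\mathbb Ee^{N_s-s}\le e^{-s/2}.$$

Summing over $s$ and adding the exceptional event gives $\mathbb EN^*\le3$.

The sets $E_s$ decrease with $s$. Sort the $X_i$ in the cell by the number of these sets that contain them, in increasing order, and discard the first $N^*$. The $s$-th remaining point belongs to $E_s$, because $N_s\le N^*+s-1$. Assign it the sets $\Lambda_{M(s-1)+1},\dots,\Lambda_{Ms}$, and call it *served* at scale $j$.

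Each assigned set gives a vector $Z$ with $Z(y)=\sum_z c_z\mathbf 1\{Y_z=y\}$, so $\|Z\|_\infty\le p$. The coefficients reproduce polynomials of degree less than $\beta$, and Assumption 2 bounds the Hölder norm of $Q(y\mid\cdot)$. Taylor's theorem at $X_i$ therefore bounds the bias of $Z$ by $C2^{-j\beta}$. Different vectors use disjoint observations.

For each $i$, use the largest scale $j$ at which it is served and set $a_i=2^{-j\beta}$. If it is never served, take $j=0$. An index with $j<j_*$ is not served at scale $j+1$, so

$$\mathbb E\sum_i a_i^4\le m2^{-4\beta j_*}+3C_0\sum_{j=0}^{j_*-1}2^{(j+1)d}2^{-4\beta j}.$$

This proves (5). □

The following lemma turns a signed simulation into a classifier. Its hypothesis is closely related to the $\chi^2$ description of the less-noisy order between channels (Makur & Polyanskiy, 2018).

**Lemma 3.** *Let $T_1,\dots,T_m$ be independent random signed measures of total mass one on a finite set $\Omega$. Let $P_1,\dots,P_m$ be probability measures with $\mathbb E(T_iu)^2\le P_iu^2$ for all $u:\Omega\to\mathbb R$. Let $u_1,\dots,u_K:\Omega^m\to[0,1]$ sum to one, and let $\widehat y$ maximize $(\bigotimes_iT_i)u_y$ over $y$. Then*

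$$\mathbb P(\widehat y=y)\le K^2\Big(\bigotimes_iP_i\Big)u_y,\qquad y\in[K].$$

*Proof.* Viewing $T_i$ as a vector, we have $0\preceq\mathbb E[T_iT_i^\top]\preceq\operatorname{diag}(P_i)$. Kronecker products preserve this order. By independence, $V_y=(\bigotimes_iT_i)u_y$ satisfies

$$\mathbb EV_y^2\le\Big(\bigotimes_iP_i\Big)u_y^2\le\Big(\bigotimes_iP_i\Big)u_y.$$

Since $\sum_yV_y=1$, the event $\widehat y=y$ implies $V_y\ge1/K$. Markov's inequality completes the proof. □

*Proof of Theorem 3.* We may assume that $n$ exceeds a threshold depending only on the listed parameters. Set $m=\lceil n^{1+\delta/2}\rceil$ and $\lambda=2n/(m+1)\le2n^{-\delta/2}$. Fix an integer $M$, depending only on $\delta$, such that $m\lambda^{M+1}\to0$. All class probabilities are at least $c=e^{-2B_0}/K$. The procedure below uses $O(m\log^2m)\le n^{1+\delta}$ observations.

**Step 1: An ideal product experiment.** Draw $X_1,\dots,X_{m+1}$ from $\mu$, with empirical measure $\nu$. Independently for each $i$, draw a Poisson($\lambda$) number of independent labels at $X_i$. Put all labeled pairs in random order. Given their number, which is Poisson($2n$), they are i.i.d. with marginal $\nu$. Run $\mathcal A$ on $\nu$ and the first $n$ pairs, and predict class 1 if there are fewer than $n$. As in (4), the expected regret at $X_{m+1}$ is at most $r+e^{-n/4}$.

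Condition on the event that $X_{m+1}$ receives no label and every other point receives at most $M$. Its probability is at least $1/2$. Let $\Omega$ be the set of words over $[K]$ of length at most $M$, including the empty word $\varnothing$. Given the covariates, the words at $X_1,\dots,X_m$ now have law $P=\bigotimes_iP_i$, where

$$P_i(\omega)=\pi_{|\omega|}\,q_i(\omega),\qquad q_i(\omega)=\prod_{l=1}^{|\omega|}Q(\omega_l\mid X_i).$$

Here $(\pi_j)$ is the Poisson($\lambda$) law conditioned to be at most $M$, so $1-\pi_0\le\lambda$.

Let $u_y^x:\Omega^m\to[0,1]$ be the probability of predicting $y$ at $X_{m+1}=x$, as a function of the words. It is determined by $\mathcal A$, $x$, and $X_1,\dots,X_m$. With $p_0(y\mid x)=\mathbb E[Pu_y^x]$, we have shown that

$$\int\sum_y\ell_Q(y,x)\,p_0(y\mid x)\,d\mu(x)\le2\big(r+e^{-n/4}\big).\tag{6}$$

**Step 2: Signed measures built from the data.** Take observations $(X_i,Y_i)$, $i\in[m]$, apply Lemma 2, and condition on all covariates. If $a_i<1$ and $\omega$ has length $j\ge1$, define

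$$S_i(\omega)=\sum_{s=1}^j\mathbf 1\{Y_i=\omega_s\}\prod_{l\in[j]\setminus\{s\}}Z_{i,l}(\omega_l)-(j-1)\prod_{l=1}^jZ_{i,l}(\omega_l).$$

Then $|S_i(\omega)|\le C$. By independence, $\mathbb ES_i(\omega)$ is the first-order expansion of the product $q_i(\omega)$ around the factors $\mathbb EZ_{i,l}(\omega_l)$. Consequently,

$$\Delta_i(\omega)=q_i(\omega)-\mathbb ES_i(\omega)\quad\text{satisfies}\quad|\Delta_i(\omega)|\le C_2a_i^2,$$

with a constant $C_2$ that does not depend on $\mu$ or $Q$. Put $c_0=c^M/4$. Call $i$ *regular* if $a_i<1$ and $C_2a_i^2\le c_0$. This property is observable, and every irregular index has $a_i\ge1/C$.

We introduce a parameter $\sigma=(\sigma_i)$ that can correct the remainders $\Delta_i$. For regular $i$, let $\sigma_i\in\{-1,1\}^{\Omega\setminus\{\varnothing\}}$ and set

$$T_i^\sigma(\omega)=\pi_{|\omega|}\big(S_i(\omega)+c_0\sigma_i(\omega)\big)\quad(\omega\ne\varnothing),\qquad T_i^\sigma(\varnothing)=1-\sum_{\omega\ne\varnothing}T_i^\sigma(\omega).$$

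For irregular $i$, let $\sigma_i\in\Omega$, and let $T_i^\sigma$ be the point mass at $\sigma_i$. In both cases write $P_i^\sigma=\mathbb ET_i^\sigma$.

For regular $i$ and $\omega\ne\varnothing$, we have $P_i^\sigma(\omega)\ge\pi_{|\omega|}c^M/2$, and hence $|T_i^\sigma(\omega)|\le CP_i^\sigma(\omega)$. Also $P_i^\sigma(\varnothing)\ge1-C\lambda\ge1/2$, so $P_i^\sigma$ is a probability measure. For any $u:\Omega\to\mathbb R$, the Cauchy–Schwarz inequality gives

$$\begin{aligned}\operatorname{Var}(T_i^\sigma u)\le\mathbb E\big(T_i^\sigma u-u(\varnothing)\big)^2&\le C\Big(\sum_{\omega\ne\varnothing}P_i^\sigma(\omega)\,|u(\omega)-u(\varnothing)|\Big)^2\\&\le C\lambda\sum_\omega P_i^\sigma(\omega)\big(u(\omega)-u(\varnothing)\big)^2.\end{aligned}$$

The last sum is at most $\operatorname{Var}_{P_i^\sigma}(u)/P_i^\sigma(\varnothing)$, as one sees by writing the variance as a sum over pairs of words. Since $\lambda\to0$, we obtain $\operatorname{Var}(T_i^\sigma u)\le\operatorname{Var}_{P_i^\sigma}(u)$ for large $n$. The means agree, so $\mathbb E(T_i^\sigma u)^2\le P_i^\sigma u^2$. For irregular $i$, this holds with equality.

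Let $g_\sigma(x)$ be the smallest maximizer of $y\mapsto(\bigotimes_iT_i^\sigma)u_y^x$. By Lemma 3, conditionally on the covariates,

$$\mathbb P\big(g_\sigma(x)=y\big)\le K^2\Big(\bigotimes_iP_i^\sigma\Big)u_y^x.\tag{7}$$

**Step 3: Two distributions for $\sigma$.** Define product distributions $\Pi=\bigotimes_i\Pi_i$ and $\Pi^\star=\bigotimes_i\Pi_i^\star$ as follows. For regular $i$, the signs $\sigma_i(\omega)$ are independent, with mean zero under $\Pi_i$ and mean $\Delta_i(\omega)/c_0$ under $\Pi_i^\star$. For irregular $i$, let $\Pi_i(\omega)=\pi_{|\omega|}K^{-|\omega|}$ and $\Pi_i^\star=P_i$. Neither distribution depends on the labels or on $x$, and $\Pi$ is observable.

With $\widetilde P_i=\mathbb E_{\sigma\sim\Pi}P_i^\sigma$, we have

$$\mathbb E_{\sigma\sim\Pi^\star}P_i^\sigma=P_i,\qquad\mathrm{KL}(\Pi_i^\star\|\Pi_i)\le Ca_i^4,\qquad h^2(P_i,\widetilde P_i)\le C\lambda a_i^4.\tag{8}$$

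The identity follows from the definitions. For regular $i$, the KL divergence is at most $\sum_\omega\Delta_i(\omega)^2/c_0^2$. Moreover, $|P_i-\widetilde P_i|\le Ca_i^2P_i$ on nonempty words, whose total mass is at most $\lambda$, and the difference at $\varnothing$ is at most $C\lambda a_i^2$. Bounding $h^2$ by the $\chi^2$ divergence gives the last inequality. For irregular $i$, the two divergences are at most $M\log K$ and $\lambda$, and $a_i\ge1/C$.

**Step 4: The case $d>4\beta$.** Average (7) over $\sigma\sim\Pi^\star$ and over the covariates. By (6) and (8), the mean excess risk of $g_\sigma$ is at most $2K^2(r+e^{-n/4})$. By (5) and (8), $\mathbb E\,\mathrm{KL}(\Pi^\star\|\Pi)\le Cm^{1-4\beta/d}$. Lemma 1, with $m$ fresh observations, yields a classifier with expected excess risk at most

$$2K^2\big(r+e^{-n/4}\big)+Cm^{-2\beta/d}\le C(r+\varepsilon_n).$$

**Step 5: The case $d\le4\beta$.** Draw $\sigma\sim\Pi$, and put $\widetilde P=\bigotimes_i\widetilde P_i$. For $0\le u\le1$, the triangle inequality gives $\sqrt{\widetilde Pu}\le\sqrt{Pu}+\sqrt2\,h(P,\widetilde P)$. Since $h^2$ is subadditive over products, (5), (7), and (8) imply

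$$\mathbb P\big(g_\sigma(x)=y\big)\le2K^2p_0(y\mid x)+C\lambda\log m,$$

where the probability now also includes the covariates and $\sigma$.

Fix an integer $s>2L/\delta$, and take a plurality vote among $Ks$ independent copies of this classifier. The winner has at least $s$ votes. The probability that $y$ wins at $x$ is therefore at most

$$2^{Ks}\big(2K^2p_0(y\mid x)+C\lambda\log m\big)^s\le C\big(p_0(y\mid x)+n^{-L}\big).$$

Multiplying by the regret and applying (6) completes the proof. □

### A.2 Proofs of the separation results

Theorems 2 and 4 follow from one construction on $[0,1]^d$. It uses the independence of the values of a random polynomial, as in secret sharing (Shamir, 1979), and the random-sign mixture from uniformity testing (Paninski, 2008).

**Construction.** Let the *level* $k$ range over all powers of two from some $k_0\ge2$ onward. For each level, choose positive integers $D=D_k$ and $G=G_k$, and a number $\gamma=\gamma_k>0$, such that

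$$G\le2^k,\qquad\gamma\le\tfrac18(Gk)^{-1/2}.\tag{9}$$

Put $a=G^{-1/4}/16$, and choose a prime $q\in[k^2,2k^2]$. Inside $[1/k,2/k]^d$, place $DGq^2$ disjoint congruent open cubes of side at least $(2k)^{-1}(DGq^2)^{-1/d}$. Index them by

$$(b,i,u,v)\in[D]\times[G]\times\mathbb F_q\times\mathbb F_q.$$

Cubes with the same $b$ form a *block*, and cubes with the same $(b,i)$ form a *group*. Fix a smooth $[0,1]$-valued function with compact support in $(0,1)^d$ and value one at the center. Let $w$ be the sum of its rescaled copies on the cubes of level $k$.

Each block is in one of two kinds of state.

- In the *null* state, $\theta=-1$ and $\zeta=0$ throughout the block.
- An *active* state is given by polynomials $p_1,\dots,p_G$ over $\mathbb F_q$ of degree less than $k$. Then $\theta=1$ throughout the block, $\zeta=-1$ on the cubes with $v=p_i(u)$, and $\zeta=1$ on its other cubes.

Each choice of states for the $D$ blocks defines

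$$Q(3\mid x)=\eta(x)=\tfrac18+a\,\zeta(x)w(x),$$

$$Q(1\mid x)=(1-\eta(x))\big(\tfrac12+\gamma\theta(x)w(x)^2\big),\qquad Q(2\mid x)=(1-\eta(x))\big(\tfrac12-\gamma\theta(x)w(x)^2\big).$$

Outside the cubes of level $k$, we have $w=0$. The model $\mathcal Q$ consists of all these conditional distributions, over all levels.

Here $1/16\le\eta\le3/16$, and classes 1 and 2 have probability at least $39/128$. Class 3 is thus always the least likely. The regret of the worse of classes 1 and 2 lies between $\gamma w^2$ and $2\gamma w^2$. In particular, both are optimal outside the cubes of level $k$.

**Proposition 1.** *There is a universal constant $C$ such that, for all $n\ge1$,*

$$R_n^{\rm kn}(\mathcal Q)\le C\sup_k\ \gamma_k\min\Big\{1,\frac{D_kG_k\sqrt k}{n}\Big\}.$$

*Proof.* We test each block of each level separately. We predict class 1 on the blocks declared active and class 2 everywhere else. Only the blocks of the true level $k$ contribute to the excess risk, which is therefore at most $2\gamma$. This settles $n=1$, so let $n\ge2$.

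Fix a block of level $k$, and call $\int_Ew^2\,d\mu$ the *weight* of a set $E$. Let $W_i$ be the weight of group $i$, and let $W=\sum_iW_i$. A wrong decision costs at most $2\gamma W$, so we may assume $W>0$.

**Step 1: A partition determined by the marginal.** A cube of group $i$ is *heavy* if its weight exceeds $W_i/(40k)$, and *light* otherwise. There are at most $40k$ heavy cubes. A polynomial of degree less than $k$ is *popular* in group $i$ if the light cubes on its graph have total weight greater than $W_i/4$.

Two distinct graphs share fewer than $k$ cubes, so their common light cubes weigh at most $W_i/40$. Five popular polynomials would cover a weight greater than $5W_i/4-10W_i/40=W_i$. There are therefore at most four.

Make each heavy cube an atom, and divide the light cubes into at most 16 atoms according to which popular graphs contain them. Doing this in every group partitions the block into at most $J=56Gk$ atoms.

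Suppose that the block is active. Define $\zeta'=\zeta$, except that $\zeta'=1$ on the light cubes of each group whose polynomial is not popular. Then $\zeta'$ takes the values $\pm1$, is constant on atoms, and differs from $\zeta$ on a weight of at most $W/4$. In $L^2(w^2d\mu)$ on the block, $\langle\zeta,\zeta'\rangle\ge W/2$ and $\|\zeta'\|^2=W$. The projection of $\zeta$ onto the functions that are constant on atoms thus has squared norm at least $W/4$.

**Step 2: The test.** For each atom $E$ of weight $W_E>0$, define

$$V_E=W_E^{-1/2}\,\mathbf 1\{X\in E\}\,w(X)\big(\mathbf 1\{Y=3\}-\tfrac18\big).$$

The atoms are disjoint, so $\mathbb E[VV^\top]\preceq I$. The mean $\bar V=\mathbb EV$ has coordinates $aW_E^{-1/2}\int_E\zeta w^2\,d\mu$. It is zero in the null state. In an active state, Step 1 gives $\|\bar V\|^2\ge a^2W/4$.

Let $S$ be the inner product of the averages of $V$ over two disjoint subsamples of size $n'=\lfloor n/2\rfloor$. Each average has covariance at most $I/n'$, so

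$$\mathbb ES=\|\bar V\|^2,\qquad\operatorname{Var}S\le\frac{2\|\bar V\|^2}{n'}+\frac{J}{n'^2}.$$

Declare the block active if $S\ge a^2W/8$. Put $z=\sqrt J/(n'a^2W)$. By Chebyshev's inequality, the error probability in either state is at most $\min\{1,32z+64z^2\}\le96z$. The block therefore contributes at most

$$2\gamma W\cdot96z\le C\gamma\,G\sqrt k/n$$

to the expected excess risk. Summing over the $D$ blocks proves the result. □

**Proposition 2.** *If $n\le D_kG_kk/100$, then $R_n(\mathcal Q)\ge\gamma_k/8$.*

*Proof.* We place a prior on $(\mu,Q)$ at level $k$. Draw, independently and uniformly, signs $\theta_b$, polynomials $p_{b,i}$ of degree less than $k$, and signs $\xi(b,i,u)$. Block $b$ is null if $\theta_b=-1$, and is active with polynomials $(p_{b,i})_i$ otherwise. Let $\mu$ be uniform on the centers of the $DGq$ cubes

$$\big(b,\ i,\ u,\ p_{b,i}(u)+\mathbf 1\{\xi(b,i,u)=1\}\big).$$

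At such a center, $w=1$ and $\eta=\frac18+a\,\xi(b,i,u)\mathbf 1\{\theta_b=1\}$.

Draw the sample and a test covariate. Condition on the block $b$ of the test covariate and on which observations fall in it. By Markov's inequality, their number $N$ is at most $Gk/50$ with probability at least $1/2$. Suppose that this holds. The data from other blocks are independent of $\theta_b$ and of the data in block $b$.

Let $\mathsf P_+$ and $\mathsf P_-$ be the joint laws of the $N$ observations and the test covariate given $\theta_b=1$ and $\theta_b=-1$. We bound their total variation distance in three steps.

**Step 1: Removing the coordinates $v$.** The pairs $(i,u)$ of the $N+1$ points are independent and uniform. The probability that some group receives more than $k$ of these points is at most

$$G\binom NkG^{-k}\le2^k\Big(\frac{eN}{Gk}\Big)^k\le\Big(\frac{2e}{50}\Big)^2<0.012.$$

The values of a uniform polynomial of degree less than $k$ at up to $k$ distinct arguments are independent and uniform. The polynomials are also independent of the signs, the pairs $(i,u)$, and the labels. At a cost of $0.012$ for each law, we may thus replace the coordinates $v$ by independent uniform variables, one for each distinct pair $(i,u)$.

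After this replacement, the coordinates $v$ and the test covariate are generated in the same way under both laws. It remains to compare the laws of the $N$ triples $(i,u,Y)$.

**Step 2: Removing the margin.** We have $\mathrm{KL}(\mathrm{Ber}(\frac12\pm\gamma)\|\mathrm{Ber}(\frac12))\le4\gamma^2$. By Pinsker's inequality and (9), replacing $\gamma$ by zero changes each law by at most $\sqrt{2N\gamma^2}\le0.025$.

**Step 3: Comparing the remaining laws.** Given $\xi$, the likelihood ratio of one active triple to one null triple is now

$$1+\tfrac{64}7\,a\,\xi(b,i,u)\big(\mathbf 1\{Y=3\}-\tfrac18\big).$$

Let $\xi,\xi'$ be independent uniform sign vectors of length $Gq$, and put $\tau=64a^2/7=G^{-1/2}/28$. The $\chi^2$ divergence of the active mixture from the null law satisfies

$$1+\chi^2=\mathbb E\Big(1+\frac{\tau\langle\xi,\xi'\rangle}{Gq}\Big)^N\le\exp\Big(\frac{N^2\tau^2}{2Gq}\Big)\le\exp(10^{-6}),$$

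where we used $N\le Gk/50$ and $q\ge k^2$. The corresponding total variation distance is below $0.001$.

Adding the three contributions gives $\mathrm{TV}(\mathsf P_+,\mathsf P_-)<1/2$. The Bayes class at the test point is 1 under $\mathsf P_+$ and 2 under $\mathsf P_-$. Every classifier therefore misses it with conditional probability at least $1/4$, and each miss has regret at least $\gamma$. The prior mean of the expected excess risk is at least $\gamma/8$. □

*Proof of Theorem 2.* Take $d=1$, $k_0=2$, and

$$G_k=1,\qquad D_k=\big\lceil k^{(1-\alpha)/(2\alpha)}\big\rceil,\qquad\gamma_k=k^{-1/2}/8.$$

Then (9) holds and $D_k\sqrt k\le2k^{1/(2\alpha)}$. Since $\min\{1,z\}\le z^\alpha$, Proposition 1 gives $R_n^{\rm kn}\lesssim n^{-\alpha}$.

Next, $D_kk\asymp k^{(1+\alpha)/(2\alpha)}$. Applying Proposition 2 at the smallest level with $D_kk\ge100n$ gives $R_n\gtrsim n^{-\alpha/(1+\alpha)}$. The matching upper bound is (2).

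Finally, apply Theorem 1 with $m=\lceil An^{1+\alpha}\rceil$ and $A\ge1$. For some $c>0$ independent of $A$ and $n$,

$$eR_n^{\rm kn}\ge\big(cA^{-\alpha/(1+\alpha)}-A^{-1}\big)n^{-\alpha}.$$

The coefficient is positive for large $A$, so $R_n^{\rm kn}\gtrsim n^{-\alpha}$. □

*Proof of Theorem 4.* The hypothesis is equivalent to $\max\{1,1/(2\alpha)\}<d/(4\beta)$. Choose positive integers $\kappa_1,\kappa_2$ for which $(\kappa_1+\kappa_2)/\kappa_1$ lies strictly between these two numbers. After multiplying both by a large integer, we have

$$2\alpha(\kappa_1+\kappa_2)\ge\kappa_1+1,\qquad4\beta(\kappa_1+\kappa_2+4+d)\le d\kappa_1.\tag{10}$$

Take $G_k=k^{\kappa_1}$, $D_k=k^{\kappa_2}$, and $\gamma_k=(D_kG_k\sqrt k)^{-\alpha}/8$. The first inequality in (10) gives the bound on $\gamma_k$ in (9), and $G_k\le2^k$ holds when $k_0$ is large.

On each cube, every class probability equals its value outside the cubes plus a linear combination of $w,w^2,w^3$. The coefficients are $O(a)$, because $\gamma\le2a$. These bumps are smooth and have compact supports in disjoint cubes. The $\beta$-Hölder norms of the class probabilities are therefore at most

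$$C\Big(1+a\big[k(DGq^2)^{1/d}\big]^\beta\Big)\le C\Big(1+k^{-\kappa_1/4+\beta(\kappa_1+\kappa_2+4+d)/d}\Big)\le C$$

by (10). Since the probabilities are at least $1/16$, the logits $\log Q(y\mid\cdot)$ lie in a fixed Hölder ball. This verifies Assumption 2.

Proposition 1 gives $R_n^{\rm kn}\lesssim n^{-\alpha}$. Proposition 2, at the smallest level with $k^{\kappa_1+\kappa_2+1}\ge100n$, gives $R_n\gtrsim n^{-\alpha'}$ with

$$\alpha'=\alpha\,\frac{\kappa_1+\kappa_2+1/2}{\kappa_1+\kappa_2+1}<\alpha.\qquad\square$$

*Proof of Corollary 5.* Under condition 2, either $d\le4\beta$ or $2\beta/d\ge\alpha$. Theorem 3 with $L=\alpha$ then gives $R_n=O(n^{-\alpha/(1+\delta)})$ for every $\delta>0$, which is condition 1.

If condition 2 fails, Theorem 4 contradicts condition 1 for $K=3$. For $K>3$, split class 3 into $K-2$ equally likely classes. The split carries no information about $Q$, and the new classes are never optimal, so Propositions 1 and 2 are unchanged. □

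### A.3 Comparison with existing results

Table 1 lists the closest results on the value of the marginal in classification.

**Table 1:** Effect of knowing the marginal or observing unlabeled data.

| Work | Labels | Comparison | Effect |
|---|---|---|---|
| Göpfert et al. (2019) | Binary, noisy | Minimax, labeling tied to the marginal | Improvements such as $n^{-1/2}$ to $n^{-1}$ |
| Asilis et al. (2025) | Noiseless, any label set | Minimax over all marginals | At most a factor $e$ in risk |
| Dughmi & Pour (2026) | Binary, noiseless | Marginal by marginal, certifiable guarantees | Quadratic in sample size |
| Theorems 1 and 2 | Noisy, fixed $K\ge3$ | Minimax over all marginals | Largest gap is $n^{-\alpha/(1+\alpha)}$ to $n^{-\alpha}$, for $\alpha\le1$ |
| Corollary 5 | Noisy, fixed $K\ge3$, Hölder logits | Minimax over all marginals on a $d$-dimensional set | Exponent $\alpha\le1$ can be lost exactly when $2\beta/d<\min\{\alpha,1/2\}$ |
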